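\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewenvironment{abstract}{\quotation}{\endquotation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\cmd}{\mathrm{cmd}}
\newcommand{\dsafe}{d^{\mathrm{safe}}}
\newcommand{\Tn}{T^{\mathrm{neg}}}
\newcommand{\Tsm}{T_{\mathrm{sm}}}
\newcommand{\treq}{t_{\mathrm{req}}}
\newcommand{\zstop}{z^{\mathrm{stop}}}
\newcommand{\ktilt}{k_{\mathrm{tilt}}}

\title{\bfseries A Short Proof of Safe-and-Live Deconfliction for Neuromorphic
Decision Dynamics under Joint Design Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Short title:} A linear barrier for deconfliction

\begin{abstract}\bfseries
Sinhmar, Srivastava, and Leonard showed that neuromorphic decision dynamics keep
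a changing population of agents safe and deadlock-free under a set of joint
design conditions. These conditions assume that conflicts are detected early,
that conflicting agents develop a uniform gap in normalized speed within a fixed
time, and that changes in the conflict graph leave clearance or room to yield.
The original proof uses spectral perturbation, a bifurcation analysis, and
induction over graph events. We give a self-contained proof from the same
conditions, stated quantitatively, with three elementary lemmas. The speed gap
turns one linear function of a pair's remaining distances into a barrier, which
gives the traversal order, its persistence, and its clearance margin. The same
gap keeps every leader moving, so all ordered conflicts clear concurrently. The
proof covers the original sensing radius. With a second explicit radius, it also
removes the assumed bound on the loss of clearance after an order forms.
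\end{abstract}

\noindent\textbf{One-sentence summary:} Under the joint design conditions, safe
and live navigation follows from a linear barrier and two distance estimates.

\section*{Introduction}

Robots whose paths cross must avoid collisions, and they must also get through.
A controller that only avoids collisions can leave every robot waiting. Sinhmar,
Srivastava, and Leonard~\cite{ndd} call the combined goal \emph{safe-and-live
deconfliction}. They address it with \emph{neuromorphic decision dynamics} (NDD),
a controller built on nonlinear opinion dynamics~\cite{nod}, in which each agent
adjusts its speed in response to the observed motion of its neighbors.

Their main result~\cite[Theorem~1]{ndd} guarantees local operation, safety,
acyclic traversal orders, termination, and return to nominal motion. Its
hypothesis is a list of joint design conditions~\cite[Sec.~S5.4]{ndd}, which
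prescribe closed-loop behavior as well as gains. They require early detection,
a uniform speed gap after a fixed negotiation time, and clearance or room to
yield when the conflict graph changes. The proof, the only one we know, passes
through seventeen auxiliary results and a Lyapunov--Schmidt reduction.

We ask: \emph{once the design conditions are granted, what is needed to reach
the five guarantees?} Two observations about a single pair do most of the work.
First, if the leader stays faster than the follower by a factor $\lambda>1$,
then on fixed crossing lines
\[
B=\lambda\cdot(\text{follower's distance to entry})
-(\text{leader's distance to exit})
\]
cannot decrease, and $B>0$ forces positive temporal clearance. Here each agent's
speed and distances are normalized by its nominal speed. Second, a leader that
is uniformly faster than its follower has a speed bounded away from zero, so it
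clears in bounded time.

Neither observation requires an eigenvector or any knowledge of the rest of the
group. Adding a detection estimate and the yielding estimate of~\cite{ndd},
which we prove again, gives the whole theorem. No result of~\cite{ndd} is
invoked. Below, labels beginning with S refer to the supplement of that paper.

\section*{Results}

\subsection*{Decision dynamics and conflict evidence}

Agent $i$ has position $\boldsymbol q_i$ on a smooth planar path and nominal
speed $v_i^{\nom}>0$. Its speed $v_i$ lies in a compact admissible interval
contained in $[0,\overline v_i]$. Its decision $z_i$, attention $u_i$, and speed
obey
\begin{equation}\label{eq:ndd}
\begin{aligned}
\tau_z\dot z_i&=-\rho_z z_i+S(u_ih_i), &
\tau_u\dot u_i&=-\rho_u u_i+u_0+\kappa_u z_i^2,\\
\tau_v\dot v_i&=f_i(v_i,v_i^{\cmd}), &
v_i^{\cmd}&=v_i^{\nom}+V_i(z_i).
\end{aligned}
\end{equation}
The constants are positive, except that $\kappa_u$ may vanish. The maps $S$ and
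$V_i$ are bounded, continuous, increasing, and zero at zero, and $S$ is odd.
Initially $u_i>0$ and $|z_i|\le z_{\max}:=\sup|S|/\rho_z$. By~\eqref{eq:ndd},
the bound on $z_i$ persists, $u_i$ stays bounded, and
$u_i(t)\ge\min\{u_i(s),u_0/\rho_u\}$ for $t\ge s$.

The evidence is a softmax average over the pairs $e=\{i,j\}$ that agent $i$
senses:
\begin{equation}\label{eq:evidence}
h_i=\frac{\sum_e p^e g_i^e\exp(\hat p_i^e/\Tsm)}{\sum_e\exp(\hat p_i^e/\Tsm)},
\qquad
\hat p_i^e=p^e-\frac{\ktilt\,p^eg_i^e}{1-p^e},
\end{equation}
with $\ktilt,\Tsm>0$, and $h_i=0$ if nothing is sensed. The pressure
$p^e\in(0,\bar p]$, where $\bar p<1$, measures the severity of the encounter.
Its formula will not matter. The arrival-order cue
$g_i^e=\tanh(k_{\mathrm g}(t_j^--t_i^-))$ compares the projected entry times
defined next. Agent $i$ computes both numbers in constant time from its own
velocity and the measured relative position and velocity of agent $j$.

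\subsection*{Contested regions and the conflict graph}

Suppose the heading lines of a pair $e=\{i,j\}$ cross at angle $\alpha$, and put
$r=\dsafe/\sin\alpha$. The \emph{contested segment} of agent $k\in e$ is the open
interval of half-length $r$ about the crossing on its heading line. An agent
outside its segment is at least $r\sin\alpha$ from the line that carries the
other agent. Therefore
\begin{equation}\label{eq:geometry}
\text{one agent outside its contested segment}
\quad\Longrightarrow\quad
\|\boldsymbol q_i-\boldsymbol q_j\|\ge\dsafe .
\end{equation}

Let $y_k^-$ and $y_k^+$ be the signed distances from agent $k$ to the entry and
exit of its segment, divided by $v_k^{\nom}$. We suppress their dependence on
$e$. The realized and commanded \emph{fractional speeds} are
$\theta_k=v_k/v_k^{\nom}$ and $\theta_k^{\cmd}=\max\{0,v_k^{\cmd}\}/v_k^{\nom}$.
The projected entry and exit times are $t_k^\pm=y_k^\pm/\theta_k$, where $y/0$
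is $+\infty$, $0$, or $-\infty$ according to the sign of $y$. Agent $\ell$
\emph{precedes} agent $f$ if $t_\ell^+$ is finite and the temporal clearance
\[
\pi_{\ell\prec f}=\frac{y_f^-}{\theta_f}-\frac{y_\ell^+}{\theta_\ell}
\]
is positive. The commanded clearance is defined in the same way with
$\theta^{\cmd}$.

A pair is \emph{conflicting} if its projected occupancy intervals overlap now or
in the future. This includes any pair closer than $\dsafe$. A mutually sensed
conflicting pair is \emph{activated}. It remains an \emph{active conflict} until
one agent reaches its exit, when it \emph{clears}. Thus $y_i^+,y_j^+>0$ while it
is active. A \emph{group} is a connected component of the graph of active
conflicts, and an \emph{episode} is a maximal time interval on which some
conflict is active.

Given a negotiation time $\Tn$, we label each group by a phase. An activation
makes the group containing the new conflict \emph{negotiate}. A negotiating
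group starts to \emph{hold} at the first time $\sigma$ for which its conflict
set has been constant on $[\sigma-\Tn,\sigma]$. We call $\sigma$ a
\emph{formation time}. Clearances do not change the phase, and groups created by
a split inherit it. These labels serve only the analysis.

\subsection*{Finite-time guarantees}

\paragraph{Admissible episodes}
An episode is \emph{admissible} if the following hold, with constants that do
not depend on population or group sizes.
\begin{enumerate}
\item[(A1)] Each agent senses at most $M$ neighbors, and there are finitely many
activations.
\item[(A2)] Speeds satisfy $v_k^{\nom}\le v^*$ and
$\theta_k,\theta_k^{\cmd}\le\bar\theta$. Conflicting or active pairs cross
nondegenerately, with $r\le r^*$ and $y_k^+-y_k^-\le c$.
\item[(A3)] At times $s\le t$ during an active conflict,
$\bigl|y_k^\pm(s)-y_k^\pm(t)-\int_s^t\theta_k\bigr|\le\omega$.
The geometric error $\omega$ is zero on straight paths.
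\item[(A4)] The map $f_i$ is continuous, and the constant command $v_i^{\nom}$
attracts every admissible speed. There is a threshold
$\zstop_i\in(-z_{\max},0)$ such that agent $i$ travels at most a stopping
distance $D_i$ during any interval on which $z_i\le\zstop_i$.
\end{enumerate}

\paragraph{Design conditions}
Let $\gamma>0$ be a speed gap, $\delta\ge0$ an offset bound, and $m>0$ a desired
clearance margin. Define the detection lead $\treq$ and sensing radius $R$ by
\begin{equation}\label{eq:constants}
\begin{gathered}
\lambda=1+\gamma/\bar\theta,\qquad
b=\bar\theta m+(1+\lambda)\omega,\qquad
L=\frac{b+\delta+c}{\lambda-1},\\
\treq=L+\bar\theta\,\Tn+\omega,\qquad
R=v^*(2\treq+\delta)+2r^*.
\end{gathered}
\end{equation}
At a formation time, the \emph{leader} $\ell$ of a conflict is the agent with
the larger fractional speed, and the other agent is the \emph{follower} $f$.
The conflict is \emph{ready} if, at that time,
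\begin{equation}\label{eq:barrier}
B:=\lambda y_f^--y_\ell^+\ge b.
\end{equation}
The conditions below are the parts of the joint design that we use. Materials
and Methods traces each one to its source.
\begin{enumerate}
\item[(D1)] \emph{Differentiation.} On every conflict $\{i,j\}$ of a holding
group, $\theta_i-\theta_j$ and $\theta_i^{\cmd}-\theta_j^{\cmd}$ have the same
sign and magnitude at least $\gamma$.

\item[(D2)] \emph{Early detection.} Every conflict comes from an encounter that
starts with $y_i^-,y_j^-\ge\treq$. When the smaller of the two first equals
$\treq$, the pair is conflicting or already active. At that instant, and again
$\Tn$ after activation, $|y_i^--y_j^-|\le\delta$.

\item[(D3)] \emph{Yielding.} For fixed $p_{\mathrm c}\in(0,\bar p]$ and
$g_{\mathrm c}\in(0,1)$, the number $\beta$ below is positive:
\[
\begin{aligned}
\hat p_{\mathrm c}&=p_{\mathrm c}+\frac{\ktilt p_{\mathrm c}g_{\mathrm c}}{1-p_{\mathrm c}},
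&\qquad
\beta&=p_{\mathrm c}g_{\mathrm c}-(M-1)\,\bar p\,e^{(\bar p-\hat p_{\mathrm c})/\Tsm},\\
\hat p_{\max}&=\bar p+\frac{\ktilt\bar p}{1-\bar p},
&
h_{\mathrm c}&=\frac{\beta}{1+(M-1)e^{(\hat p_{\max}-\hat p_{\mathrm c})/\Tsm}}.
\end{aligned}
\]
We say that $k\in e$ \emph{is yielding} at time $t$ if, on some interval
$[s,t]$, the conflict $e$ is active with $p^e\ge p_{\mathrm c}$ and
$g_k^e\le-g_{\mathrm c}$, and
\begin{equation}\label{eq:yield}
\begin{gathered}
\varepsilon:=S\bigl(h_{\mathrm c}\min\{u_k(s),u_0/\rho_u\}\bigr)-\rho_z|\zstop_k|>0,\\
v_k^{\nom}\bigl(y_k^-(s)-\omega\bigr)\ge
\overline v_k\,\tau_z(z_{\max}-\zstop_k)/\varepsilon+D_k .
\end{gathered}
\end{equation}

\item[(D4)] \emph{Reconfiguration.} Suppose a conflict has been active for
longer than $\Tn$ and, because of later graph events, its group is negotiating.
At each such time, one of its agents precedes the other or is yielding. If the
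conflict is still active at the next formation time, it is ready.
\end{enumerate}

\begin{theorem}[Decentralized safe-and-live deconfliction]\label{thm:main}
Let a finite, heterogeneous, possibly time-varying population follow
\eqref{eq:ndd}--\eqref{eq:evidence} with fixed parameters. Let every sensing
radius be at least the finite value $R$ in~\eqref{eq:constants}, which is
independent of population and group sizes. If the episodes are admissible and
satisfy \textup{(D1)--(D4)}, then:
\begin{enumerate}
\item \emph{Local operation.} An agent needs only its own state and the relative
motion of its neighbors. Its computation is linear in their number.
\item \emph{Safety.} $\|\boldsymbol q_i(t)-\boldsymbol q_j(t)\|\ge\dsafe$ for
all $t$ and all $i\ne j$.
\item \emph{Traversal orders.} A group whose conflict set stays fixed for $\Tn$
has, by the end of that interval, a strict acyclic traversal order with realized
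and commanded clearances at least $m$. Each pairwise order and margin lasts,
through other clearances and splits, until its conflict clears or an activation
occurs in its group. Across activations, including arrivals and mergers, states
are continuous, and the same guarantees apply to the updated group.
\item \emph{Progress.} Every episode ends in finite time. All leaders in all
holding groups advance concurrently, each at a speed of at least
$\gamma v_\ell^{\nom}$.
\item \emph{Release.} If agent $i$ has no further conflicts and its residual
evidence $h_i$ tends to zero, then
$(z_i,u_i,v_i)\to(0,u_0/\rho_u,v_i^{\nom})$.
\end{enumerate}
The conclusions also hold, for some $m>0$, when
\eqref{eq:constants}--\eqref{eq:barrier} are replaced by the original lead,
radius, and clearance-buffer conditions \textup{(O1)--(O3)} of
Section~\ref{sec:original}.
\end{theorem}

The last sentence gives Theorem~1 of~\cite{ndd} with its own sensing radius.
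Here, as there, the controller parameters are those supplied by the design
conditions. The proof is in the Supplementary Text.

\paragraph{Roadmap of the proof}
At any instant, an active conflict is new, belongs to a holding group, or is
being renegotiated. A new conflict is safe because neither agent has had time to
reach its segment (Lemma~\ref{lem:lead}). In a holding group, the barrier keeps
the follower out while the leader passes (Lemma~\ref{lem:barrier}). During
renegotiation, either clearance is positive or a yielding agent stays short of
its segment (Lemma~\ref{lem:yield}). Since these cases cover every instant, no
induction over graph events is needed.

\section*{Discussion}

The original proof obtains progress from the mixed signs of a dominant
eigenvector, which identify one fast agent in each group. It then removes
conflicts by induction. The speed gap makes both steps unnecessary, because it
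moves every leader. It also bounds the clearance time of each held conflict
without reference to the size of its group.

The original proof obtains persistent clearance by comparison with a
constant-speed motion, assuming that the comparison loses less than a prescribed
buffer. The barrier proves persistence directly, however the speeds vary
within~(D1). With the radius~\eqref{eq:constants}, that assumption can therefore
be dropped.

\subsection*{Related work}

\paragraph{Neuromorphic decision dynamics}
The controller, the theorem, the contested segments, and the ranking of agents
by fractional speed are due to~\cite{ndd}. Lemma~\ref{lem:yield} condenses the
argument of its Lemma~S9 and Proposition~S3, with the same constants. The
constant-speed calculation in Section~\ref{sec:original} is that of its
Proposition~S4.

\paragraph{Coordination along fixed paths}
Treating conflicts in the plane of two path coordinates goes back to
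path--velocity decomposition~\cite{kant} and coordination
diagrams~\cite{odonnell}. Gr\'egoire, Bonnabel, and de La
Fortelle~\cite{gregoire} preserve assigned priorities by keeping a braking
maneuver available, and Colombo and Del Vecchio~\cite{colombo} exploit
monotonicity along paths. Our barrier is a simple instance of this monotone
reasoning.

\paragraph{Barrier functions}
Barrier certificates~\cite{prajna} and control barrier functions~\cite{ames} are
standard tools, also at intersections~\cite{xu}. We use $B$ only as a
certificate. No agent computes it.

\subsection*{Limitations}

Like the original theorem, Theorem~\ref{thm:main} is conditional. We do not show
that a particular choice of gains produces (D1), (D2), and (D4).

Conditions on the gains and radius alone cannot suffice. Take two identical
agents with $S=\tanh$, Lipschitz $V_i$, and linear speed tracking. Start them in
the nominal state on perpendicular lines, equally far from the crossing. Their
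cues vanish, and they meet at the crossing. Since
$|h_i|\le k_{\mathrm g}|t_j^--t_i^-|$ and attention is bounded, Gr\"onwall's
inequality keeps nearby solutions close to this one up to the meeting time.
Hence, for any gains and radius, an open set of initial states is unsafe. The
uniform symmetry-breaking assumption of~\cite{ndd} serves to exclude such
states. Describing an explicit set of initial states on which the design
conditions hold is a separate problem.

\section*{Materials and Methods}

\subsection*{Correspondence with the original hypotheses}

Conditions (A1)--(A4) state the admissibility, tracking, and stopping
assumptions of~\cite{ndd}. Its distance estimates subtract only the distance
traveled, which is the case $\omega=0$ of (A3). Item numbers below refer to the
five joint design conditions in~\cite[Sec.~S5.4]{ndd}.

\begin{itemize}
\item \emph{(D1) comes from items 2 and 4.} They assume that within $\Tn$ the
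state reaches, and then tracks, an equilibrium whose fractional speeds differ by
a uniform amount $\gamma^\dagger>0$ on every conflict. This lasts until clearance
or renewed negotiation. Tracking must be close enough to preserve the order
(Sec.~S4.4). We quantify this as an error $\eta<\gamma^\dagger/2$ in realized and
commanded fractional speeds, and take $\gamma=\gamma^\dagger-2\eta$. The
genericity assumption of~\cite{ndd} enters our proof only through (D1).

\item \emph{(D2) comes from item 4}, which prescribes the detection lead and
bounds the offsets. That every new conflict has this lead is also an explicit
hypothesis of Theorem~S3.

\item \emph{(D3) comes from item 5.} Its lower bound on $\ktilt$ rearranges to
give $\beta>0$, and~\eqref{eq:yield} is its follower condition. Item~3 supplies
the stopping threshold.

\item \emph{(D4) comes from the last clause of item 5}, under which a continuing
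conflict keeps its clearance or yields until clearance is restored. Readiness
expresses that restoration, which item~4 requires within $\Tn$. It also follows
whenever the conflict meets the lead and offset bounds again, as in the proviso
``under the same conditions'' of the original third conclusion; see
\eqref{eq:ready} and~\eqref{eq:ready-original}.
\end{itemize}

We make no separate use of the spectral conditions, hyperbolicity, locality of
the decision range, the bound on pressure variation, or the upper bound on
$\ktilt$. The buffer clause of item~5 is used only in
Section~\ref{sec:original}.

\clearpage
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Supplementary Text}

We assume (A1)--(A4) and (D1)--(D4) throughout. Sections~\ref{sec:barrier}
and~\ref{sec:yield} concern a single conflict. Section~\ref{sec:proof} proves
the five conclusions, and Section~\ref{sec:original} treats the original radius.

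\subsection{A linear barrier carries each conflict to clearance}
\label{sec:barrier}

\begin{lemma}[Early detection makes a new conflict ready]\label{lem:lead}
If a conflict is activated at time $a$, both of its agents have $y_k^->0$ on
$[a,a+\Tn]$. If $a+\Tn$ is a formation time of its group, the conflict is ready.
\end{lemma}

\begin{proof}
At the instant specified in (D2), the two agents are within $v^*\treq+r^*$ and
$v^*(\treq+\delta)+r^*$ of the crossing. They are therefore within $R$ of each
other, and the conflict has been activated by then. Thus $y_k^-(a)\ge\treq$,
and (A3) gives $y_k^-\ge\treq-\bar\theta\,\Tn-\omega=L>0$ on $[a,a+\Tn]$. At time
$a+\Tn$, the offset bound gives
\begin{equation}\label{eq:ready}
B=(\lambda-1)y_f^--(y_\ell^--y_f^-)-(y_\ell^+-y_\ell^-)
\ge(\lambda-1)L-\delta-c=b,
\end{equation}
whichever agent is the leader.
\end{proof}

\begin{lemma}[The speed gap preserves the order and forces progress]
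\label{lem:barrier}
Let a conflict be ready at a formation time $\sigma$, with leader $\ell$ and
follower $f$. Suppose that it stays active and its group holds throughout
$[\sigma,t]$. Then $\theta_\ell\ge\theta_f+\gamma$ on this interval, the realized
and commanded clearances $\pi_{\ell\prec f}$ are at least $m$, and
\begin{equation}\label{eq:time}
t-\sigma<\bigl(y_\ell^+(\sigma)+\omega\bigr)/\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The difference $\theta_\ell-\theta_f$ is continuous, is positive at $\sigma$,
and avoids $(-\gamma,\gamma)$ by (D1). Since $0\le\theta_f\le\bar\theta$, it
follows that
\begin{equation}\label{eq:ratio}
\theta_\ell\ge\theta_f+\gamma\ge\max\{\gamma,\lambda\theta_f\}
\quad\text{on }[\sigma,t].
\end{equation}
By (D1), the commanded speeds satisfy~\eqref{eq:ratio} too. Now (A3) gives
\[
0<y_\ell^+(t)\le y_\ell^+(\sigma)+\omega-\gamma(t-\sigma),
\]
which is~\eqref{eq:time}. Applied to both agents, (A3) also gives
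\[
B(t)\ge B(\sigma)+\int_\sigma^t(\theta_\ell-\lambda\theta_f)-(1+\lambda)\omega
\ge b-(1+\lambda)\omega=\bar\theta m .
\]
In particular, $\lambda y_f^->y_\ell^+>0$. Using~\eqref{eq:ratio} once more, for
either realized or commanded speeds,
\[
\pi_{\ell\prec f}=\frac{y_f^-}{\theta_f}-\frac{y_\ell^+}{\theta_\ell}
\ge\frac{\lambda y_f^--y_\ell^+}{\theta_\ell}
=\frac{B}{\theta_\ell}\ge m .
\]
This includes a stopped follower, for which the clearance is $+\infty$.
\end{proof}

\subsection{A yielding agent stays outside its contested segment}
\label{sec:yield}

\begin{lemma}[Yielding outweighs competing cues]\label{lem:yield}
If agent $k\in e$ is yielding at time $t$, then $y_k^-(t)\ge0$.
\end{lemma}

\begin{proof}
On the interval $[s,t]$ in (D3), the score $\hat p_k^e$ is at least
$\hat p_{\mathrm c}$, and every score is at most $\hat p_{\max}$. The softmax
weight $w$ of $e$ therefore satisfies $w\ge h_{\mathrm c}/\beta$. An interaction
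with a positive cue has score at most $\bar p$, and hence weight at most
$w\,e^{(\bar p-\hat p_{\mathrm c})/\Tsm}$. There are at most $M-1$ of these, so
\[
h_k\le-w\,p_{\mathrm c}g_{\mathrm c}
+(M-1)\,\bar p\,w\,e^{(\bar p-\hat p_{\mathrm c})/\Tsm}
=-w\beta\le-h_{\mathrm c}.
\]
With the lower bound on attention, \eqref{eq:ndd} now gives
$\tau_z\dot z_k\le-\varepsilon$ whenever $z_k\ge\zstop_k$. Thus $z_k$ exceeds
$\zstop_k$ only on an initial part of $[s,t]$, of length at most
$\tau_z(z_{\max}-\zstop_k)/\varepsilon$. During that part the speed is at most
$\overline v_k$, and afterward the agent travels at most $D_k$. The claim follows
from~\eqref{eq:yield} and (A3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
At a formation time $\sigma$, every conflict of the group was activated at or
before $\sigma-\Tn$. It is ready by Lemma~\ref{lem:lead} in the first case and by
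(D4) in the second. Hence Lemma~\ref{lem:barrier} applies to every conflict of
every holding group.

\emph{Conclusion 1.} Agent $i$ evaluates the two sums in~\eqref{eq:evidence},
each with one locally measured term per neighbor, and integrates the three
scalar equations~\eqref{eq:ndd}. This involves no messages, schedule, group
information, or assignment of orders.

\emph{Conclusion 2.} Since $R\ge\dsafe$, a pair closer than $\dsafe$ at time $t$
would be an active conflict, activated at some time $a\le t$.
By~\eqref{eq:geometry}, it suffices to show that one of its agents has
$y_k^-(t)\ge0$. If $t\le a+\Tn$, this is Lemma~\ref{lem:lead}. Otherwise one agent
precedes the other or is yielding, by Lemma~\ref{lem:barrier} if the group holds
and by (D4) if it negotiates. If $\ell$ precedes $f$, then $t_f^->t_\ell^+>0$, so
$y_f^->0$. If an agent is yielding, Lemma~\ref{lem:yield} applies.

\emph{Conclusion 3.} A group whose conflict set has been fixed for $\Tn$ is
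holding. By Lemma~\ref{lem:barrier}, each leader precedes its follower with
margin $m$ for as long as the conflict is active and its group holds. Fractional
speed strictly decreases from leader to follower, so there is no directed cycle.
Clearances and splits leave the phase unchanged and therefore preserve the
remaining orders. An activation changes the phase but resets no state
in~\eqref{eq:ndd}. The arguments above apply to every group at every time,
including the updated one.

\emph{Conclusion 4.} Each activation is followed by at most one clearance, so an
episode has finitely many graph events. If it never ended, its conflict set
would be constant and nonempty after the last event. From $\Tn$ later, every
group would hold forever, contradicting~\eqref{eq:time}. The bound on the speeds
of all leaders is~\eqref{eq:ratio}.

\emph{Conclusion 5.} Attention is bounded, so $h_i\to0$ gives $S(u_ih_i)\to0$.
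The first two equations of~\eqref{eq:ndd} are stable linear filters. They give,
in turn, $z_i\to0$ and $u_i\to u_0/\rho_u$, and so $v_i^{\cmd}\to v_i^{\nom}$.
By (A4), the scalar field $f_i(\cdot,v_i^{\nom})$ points strictly toward
$v_i^{\nom}$ at every other admissible speed. Fix $\epsilon>0$. By continuity
and compactness, at all late times $f_i(v,v_i^{\cmd})$ points toward $v_i^{\nom}$
with magnitude bounded away from zero whenever $|v-v_i^{\nom}|\ge\epsilon$.
Hence $v_i$ eventually stays within $\epsilon$ of $v_i^{\nom}$.
\end{proof}

\subsection{The proof also covers the original sensing radius}
\label{sec:original}

The design constants may depend on the sensing radius, so we check the last
sentence of Theorem~\ref{thm:main} separately. Let
$\vartheta_\ell>\vartheta_f\ge\underline\vartheta>0$ be the selected equilibrium
fractional speeds of the leader and follower at a formation time $\sigma$. Put
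$\pi^{\mathrm{ref}}=y_f^-(\sigma)/\vartheta_f-y_\ell^+(\sigma)/\vartheta_\ell$.
In place of \eqref{eq:constants}--\eqref{eq:barrier}, items 4 and 5 of the
original design provide the following for each conflict.
\begin{enumerate}
\item[(O1)] While the group holds, the realized and commanded clearances are at
least $\pi^{\mathrm{ref}}-\Delta_0$, where the certified loss $\Delta_0\ge0$ is
less than the buffer $\Delta$. Readiness means $\pi^{\mathrm{ref}}\ge\Delta$.
\item[(O2)] For both agents,
$\treq\ge\overline v_k\Tn/v_k^{\nom}+\omega+t_k^{\mathrm{safe}}$, where
$t_k^{\mathrm{safe}}>0$ and the follower's value is
\[
t_f^{\mathrm{safe}}=
\frac{\Delta+2r/(v_\ell^{\nom}\vartheta_\ell)+\delta/\underline\vartheta}
{1/\vartheta_f-1/\vartheta_\ell}.
\]
\item[(O3)] Both sensing radii are at least
$R_{\mathrm{tie}}+\delta\max\{v_i^{\nom},v_j^{\nom}\}$, where
$R_{\mathrm{tie}}$ is the separation of the pair when $y_i^-=y_j^-=\treq$.
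\end{enumerate}

\begin{proof}[Proof of the last sentence of Theorem~\ref{thm:main}]
The radii are at least $R_{\mathrm{tie}}\ge\dsafe$ by~\eqref{eq:geometry}. At the
instant in (D2), moving the later agent forward to a tie displaces it by at most
$\delta\max\{v_i^{\nom},v_j^{\nom}\}$, so the pair is mutually sensed by (O3).
As in Lemma~\ref{lem:lead}, (O2) gives $y_k^-\ge t_k^{\mathrm{safe}}>0$ on
$[a,a+\Tn]$. If $a+\Tn$ is a formation time, then
\begin{equation}\label{eq:ready-original}
\pi^{\mathrm{ref}}\ge
t_f^{\mathrm{safe}}\Bigl(\frac1{\vartheta_f}-\frac1{\vartheta_\ell}\Bigr)
-\frac{\delta+2r/v_\ell^{\nom}}{\vartheta_\ell}\ge\Delta .
\end{equation}
Thus Lemma~\ref{lem:lead} holds. In Lemma~\ref{lem:barrier}, the proofs of
\eqref{eq:time} and~\eqref{eq:ratio} are unchanged, and (O1) gives the clearance
bound with $m=\Delta-\Delta_0$. Lemma~\ref{lem:yield} and
Section~\ref{sec:proof} apply as written.
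\end{proof}

\end{document}
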